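# Discovering homogeneous applicative languages: two counterexamples and a corrected theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fulop (2003) states that the lexicons found by his procedure SUTL generate exactly the syntactically homogeneous, finitely illustratable term-labeled tree languages of the permitted type logics. We show that this statement is false: each inclusion has a counterexample built from two sentences in the base logic NL. We then give a short proof of a corrected theorem, restricted to nonempty *applicative* languages, whose terms use only application and follow the syntactic tree. Among these, a simpler procedure discovers exactly the homogeneous languages generated in NL. Equivalently, it discovers those generated in some permitted logic that are homogeneous with finitely many parts of speech.

## 1.1 Introduction

A language is syntactically homogeneous when the expressions that can stand in a position depend on the position alone. Fulop (2003) makes this Structuralist idea precise for *term-labeled trees* (TLTs), and presents a procedure, SUTL, which finds lexicons by unifying the types of equivalently placed words. His main theorem (Corollary 8 there) is

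$$\bigcup_R \Lambda TL(R)_{\rm homfin}=\bigcup_R \Lambda TL(R)_{\rm sutl}. \tag{1.1}$$

Here $R$ ranges over the permitted logics. The left side collects their homogeneous, finitely illustratable languages, and the right side the languages of SUTL lexicons.

No proof of (1.1) at full strength can be given, because neither side contains the other. One inclusion fails because SUTL compares words and overlooks phrases. The other fails because some homogeneous languages need two different types in one position, so that no additional unification can recover them.

What we prove instead differs from (1.1) in three ways. It concerns only applicative languages, which cover all the example sentences in Fulop's paper. It replaces SUTL by a three-step procedure. Finally, it replaces finite illustratability by the condition of having finitely many parts of speech, and for NL drops it altogether. The proof consists in naming primitive types after parts of speech. It needs no unification algorithm and none of Fulop's lemmas.

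The ingredients are not new. General form lexicons, and the recovery of a grammar as a substitution instance of one, come from Buszkowski and Penn (1990); see also Kanazawa (1998). Naming types by sets of subtrees is a top-down Myhill–Nerode construction. The closest analogue of our corrected theorem is the characterization of single-type tree languages by ancestor-guarded subtree exchange (Martens et al., 2006). Fulop (2010) himself later added a second unification stage to obtain recursion. We know that article only from its abstract, and have not seen the text of its erratum (Fulop, 2011), so some overlap with them is possible. Our refutation concerns the 2003 statement.

## 1.2 Term-labeled trees and their grammars

A grammar consists of a logic and a finite lexicon assigning types to words. The primitive types are $s$ and the type variables. The logic NL (Lambek, 1961) has the connectives $/$ and $\backslash$. A *permitted* logic may add further slashes, unary modalities, and structural rules licensed by modalities, provided that Cut-elimination and the subformula property survive.

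A grammar generates the TLT $M:S$ if lexical types can be put at the leaves of the word tree $S$ so that the resulting sequent $\Gamma\Rightarrow s$ has a proof with lambda term $M$. Each occurrence of a constant $\mathbf w$ in $M$ is linked to the occurrence of the word $w$ that it interprets. We take proofs to be Cut-free, so terms are $\beta$-normal. Some such convention is implicit in Fulop's requirement that a general form lexicon generate exactly its finite sample. Our first counterexample does not depend on it.

We use only three features of permitted logics, all built into their definition.

* **(P1)** Substituting types for type variables preserves proofs and their terms.
* **(P2)** Erasing modalities and reading slashes as arrows turns a proof into a simple typing of its term.
* **(P3)** A Cut-free proof of an NL sequent uses only NL rules, since no modality is present to license a structural rule.

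The *applicative* TLTs are defined inductively. Each word $\mathbf w:w$ is one. If $t=M:S$ and $u=N:T$ are applicative, so are

$$(t,u)_r=M(N):[S,T]\qquad\text{and}\qquad(t,u)_l=M(N):[T,S].$$

In both, $t$ is the *functor* and $u$ the *argument*. A language is applicative if all its members are.

Write $A|_rB$ for $A/B$ and $A|_lB$ for $B\backslash A$, and let $d$ range over $\{l,r\}$. A *parse* of an applicative tree gives each node a type, subject to two conditions. Leaves receive lexical types. If $(t,u)_d$ has type $A$ and $u$ has type $B$, then $t$ has type $A|_dB$. By induction from the leaves, every type in a parse is a subtype (subformula) of a lexical type. The type of a parse is that of its root.

A type is *first-order* if it is primitive, or is $A|_dB$ with $A$ first-order and $B$ primitive. A lexicon is first-order if all its types are. The following fact is standard.

**1 LEMMA** *An NL grammar generates an applicative TLT if and only if that TLT has a parse of type $s$. A first-order lexicon generates only applicative TLTs, and the same ones in every permitted logic.*

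*Proof.* A right rule leaves an abstraction in the term, so a proof of an applicative TLT uses only axioms and left rules. An axiom gives a one-node parse. A left rule combines two parses, replacing a leaf $A$ of the first by the application of a leaf $A|_dB$ to the second, which has type $B$. So such a proof gives a parse.

Conversely, a parse with more than one node has an application whose functor is a leaf: follow the functors down from the root. It splits there into two smaller parses, which by induction give the premises of a left rule.

For a first-order lexicon only NL rules occur, by (P3). A sequent with first-order antecedent types and a primitive succedent cannot come from a right rule, and the premises of a left rule yielding it are of the same kind. So only axioms and left rules occur. □

## 1.3 Addresses and syntactic homogeneity

We recall Fulop's definitions. A *usage* is a TLT in which a subtree and the subterm giving its meaning have been replaced by placeholders. This pair of places is its *focus*. Its *form class* in a language $L$ is the set of term–tree pairs that complete it to a member of $L$. Two usages are *shape-equivalent* if their foci are reached by the same path in the term and the same path in the tree.

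The language $L$ is *homogeneous* if shape-equivalent usages formed from its members always have the same form class. These form classes are then its *parts of speech*.

*Finite illustratability* asks for a finite set of usages, none a "recursively redundant extension" of another, which represents the shape-equivalence classes up to such extensions. We need only one consequence of the definition. Extension requires shape-equivalence, so a nonempty finite language is finitely illustratable: take one usage from each class.

In an applicative tree, the two paths amount to a single *address*. This is a string over $\{f_l,f_r,a_l,a_r\}$, where $f_d$ leads from $(t,u)_d$ to $t$, and $a_d$ leads to $u$. The root has the empty address $\varepsilon$. For an applicative language $L$, let $L_p$ be the set of subtrees found at address $p$ in its members, and call $p$ an *address of $L$* if $L_p\ne\emptyset$. Then

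$$L_\varepsilon=L,\qquad L_{pq}=(L_p)_q. \tag{1.2}$$

The form classes of the usages with focus at $p$ have union $L_p$. Hence $L$ is homogeneous exactly when it satisfies the following condition.

* **(H)** Replacing the subtree at $p$ in a member of $L$ by any member of $L_p$ gives a member of $L$.

The parts of speech are then the nonempty sets $L_p$.

**2 LEMMA** *If an NL grammar generates an applicative language $L$, there are only finitely many distinct sets $L_p$.*

*Proof.* Let $Q_p$ be the set of types occurring at $p$ in parses of type $s$. A subparse can be replaced by any parse of the same type. So by Lemma 1, $L_p$ is the set of trees having a parse with type in $Q_p$. Each $Q_p$ is a subset of the finite set of subtypes of lexical types. □

## 1.4 The range of structural unification

SUTL starts from a *general form lexicon* for a finite sample. Such a lexicon is read off from one proof of each sample tree. After the erasure in (P2), each word occurrence has its principal type, and different trees use different variables.

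SUTL groups the word occurrences by shape-equivalence of their usages (steps 2–6). It then outputs the lexicon obtained by applying a most general substitution that gives each group a single type, if there is one (steps 7–9). By (P1), every output generates its sample.

**3 PROPOSITION** *Some SUTL lexicon generates in NL a language that is not homogeneous.*

*Proof.* Take the sample

$$\mathbf{sings}(\mathbf{John}):[\text{John},\text{sings}],$$
$$(\mathbf{loves}(\mathbf{Mary}))(\mathbf{the}(\mathbf{man})):[[\text{the},\text{man}],[\text{loves},\text{Mary}]].$$

Its general form lexicon in NL is

$$\begin{array}{lll}\text{John}:\alpha,&\text{the}:\beta/\gamma,&\text{loves}:(\beta\backslash s)/\delta,\\ \text{sings}:\alpha\backslash s,&\text{man}:\gamma,&\text{Mary}:\delta.\end{array}\tag{1.3}$$

The six words occupy six different tree positions. Every group is therefore a singleton, and SUTL returns (1.3) unchanged. The usages

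$$\mathbf x(\mathbf{John}):[\text{John},x]\qquad\text{and}\qquad\mathbf x(\mathbf{the}(\mathbf{man})):[[\text{the},\text{man}],x]$$

are shape-equivalent, and *sings* has the first. If it had the second, then by (P2) $s$ would follow logically from $\gamma\to\beta$, $\gamma$ and $\alpha\to s$. It does not, as we see by making $\beta,\gamma$ true and $\alpha,s$ false. □

**4 PROPOSITION** *Some homogeneous, finitely illustratable language generated in NL is generated by no SUTL lexicon in any permitted logic.*

*Proof.* Let $L$ consist of

$$\mathbf g(\lambda x.\,\mathbf h(\lambda y.\,y(x))):[g,h],\qquad \mathbf g(\lambda x.\,\mathbf h(\lambda z.\,z(\lambda y.\,y(x)))):[g,h].$$

*$L$ is generated in NL.* Abbreviate $C/(A\backslash C)$ by $A^C$, and take the lexicon

$$g:\ s/(\beta/\alpha),\ \ s/(\nu/\mu);\qquad h:\ \beta/\alpha^{\gamma},\ \ \nu/(\mu^{\delta})^{\zeta},$$

where the Greek letters are distinct variables. With $x$ naming the antecedent, the sequents $\alpha\Rightarrow\alpha^\gamma$ and $\mu\Rightarrow(\mu^\delta)^\zeta$ have proofs with terms $\lambda y.y(x)$ and $\lambda z.z(\lambda y.y(x))$. Applying $\mathbf h$, abstracting $x$, and applying $\mathbf g$ gives the two members of $L$.

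To see that nothing else is generated, erase as in (P2) and consider a closed normal term of type $s$. The head of a normal term has the same final result type as the term, so our term is $\mathbf g(N)$. Suppose $\mathbf g$ has its first type, so that $N$ has type $\alpha\to\beta$. The only available head with result $\beta$ is $\mathbf h$ with its first type. As that type is not $\alpha\to\beta$, we have $N=\lambda x.\mathbf h(N')$, with $N'$ of type $(\alpha\to\gamma)\to\gamma$. No head with result $\gamma$ is yet available, so $N'=\lambda y.y(N'')$. Only $x$ has result $\alpha$, so $N''=x$.

With the second type of $\mathbf g$, the results $\nu,\zeta,\delta,\mu$ force the heads $\mathbf h,z,y,x$ in the same way. In both cases the word tree has just the leaves $g$ and $h$. It cannot be $[h,g]$, because the last rule would then have the unprovable premise $\beta\Rightarrow s$ or $\nu\Rightarrow s$.

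*$L$ is homogeneous and finitely illustratable.* Its two members differ only inside the argument of $\mathbf h$, which contains no constant and hence no focus. So they have the same foci. At a focus containing that argument, they give one and the same usage. The remaining foci are the words $g$ and $h$, and at each of these both usages have just that word as their form class. Thus $L$ is homogeneous. Being finite, it is finitely illustratable.

*No SUTL lexicon generates $L$.* The sample for such a lexicon would be a subset of $L$. All occurrences of $g$ would then lie in one group, as would all occurrences of $h$, so each word would have a single type. By (P2), both terms would be simply typable with the same types for $\mathbf g$ and $\mathbf h$. The type of $\mathbf g$ fixes the type $A$ of $x$. The two arguments of $\mathbf h$ must have equal types, so for some $C,D,E$,

$$(A\to C)\to C\;=\;\bigl(((A\to D)\to D)\to E\bigr)\to E.$$

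Hence $A=(A\to D)\to D$, which is impossible. □

The last step applies to every substitution instance of a general form lexicon in which equivalently placed words have equal types. Any procedure that outputs only such lexicons therefore misses part of the left side of (1.1).

## 1.5 Discovering deterministic lexicons

Call a first-order lexicon *deterministic* if, for each $A$ and $d$, at most one type of the form $A|_dB$ is a subtype of a lexical type. Our procedure takes a nonempty finite applicative sample and does the following.

1. Give each root the type $s$, and each argument node a new variable. Working downward, give the functor of each node $(t,u)_d$ the type $A|_dB$, where $A$ is the type of the node and $B$ that of $u$. The types at the leaves make up the general form lexicon. Let $V$ be its set of variables.
2. Apply to this lexicon each substitution $V\to V\cup\{s\}$.
3. Output those results that are deterministic.

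By Lemma 1, the language of an output is applicative and does not depend on the permitted logic chosen. By (P1), it contains the sample.

**5 EXAMPLE** Lexicon (1.3) is not deterministic, since it has the subtypes $\alpha\backslash s$ and $\beta\backslash s$. Identifying $\alpha$ with $\beta$ makes it so, and adds the missing sentences *the man sings* and *John loves Mary*.

Identifications between different addresses can produce recursion. From the sample $\mathbf g(\mathbf h):[g,h]$, step 1 gives $g:s/\alpha$ and $h:\alpha$. The substitution $\alpha\mapsto s$ yields the infinite language with trees $h$, $[g,h]$, $[g,[g,h]]$, and so on.

**6 PROPOSITION** *Every deterministic lexicon generates a homogeneous language.*

*Proof.* In parses of type $s$, the type at an address depends only on the address. This holds at the root, and if the type at $p$ is $A$, determinism leaves one choice for the types $A|_dB$ at $pf_d$ and $B$ at $pa_d$. Exchanging subparses at the same address therefore gives another parse of type $s$. By Lemma 1, (H) follows. □

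**7 PROPOSITION** *Let $L$ be a nonempty applicative language generated in some permitted logic. If $L$ is homogeneous with finitely many parts of speech, then some output of the procedure generates $L$.*

*Proof.* Give each part of speech $X$ its own primitive type $\langle X\rangle$, taking $\langle L\rangle=s$. For the addresses of $L$, define

$$B_\varepsilon=s,\qquad B_{pa_d}=\langle L_{pa_d}\rangle,\qquad B_{pf_d}=B_p\,|_d\,B_{pa_d}.$$

Let $I$ assign $B_p$ to every word in $L_p$, for each such $p$. Every compound subtype of a type in $I$ has the form $B_{qf_d}$. The key observation is that

$$B_p=B_q\quad\text{implies}\quad L_p=L_q. \tag{1.4}$$

If the common type is primitive, it is $\langle L_p\rangle=\langle L_q\rangle$. Otherwise $p=p'f_d$ and $q=q'f_d$ with $B_{p'}=B_{q'}$, and (1.4) follows by induction and (1.2).

*$I$ is finite.* The number of slashes in $B_p$ is the number $k$ of consecutive functor steps at the end of $p$. The constant of a word at $p$ is applied to $k$ successive arguments. By (P2), $k$ is then at most the largest number of slashes in a type of the given grammar for $L$. So the types in $I$ have bounded size, and there are only finitely many words and primitives.

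*$I$ is deterministic.* If $B_{pf_d}$ and $B_{qf_d}$ have the same result type $B_p=B_q$, then $L_{pa_d}=L_{qa_d}$ by (1.4) and (1.2). Their argument types therefore agree.

*$I$ generates $L$.* Each member of $L$ has a *canonical* parse, with $B_p$ at every address $p$. For the converse, we show by induction on trees that any tree with a parse of type $B_p$ belongs to $L_p$. For a word this follows from the definition of $I$ and (1.4).

For a tree $(t,u)_d$, the functor has a type $B_{qf_d}$ with $B_q=B_p$, and the argument has type $B_{qa_d}$. By induction, $t\in L_{qf_d}$ and $u\in L_{qa_d}$. Take a member of $L$ with $t$ at $qf_d$, and put $u$ at $qa_d$. The result is in $L$ by (H), so $(t,u)_d\in L_q=L_p$. The case $p=\varepsilon$, with Lemma 1, shows that $I$ generates only members of $L$.

*$I$ is an output.* For each entry of $I$, choose a member of $L$ whose canonical parse uses it. These trees form a finite sample. Send the variable at each argument address $p$ of each sample tree to $B_p$. This turns the typings of step 1 into the canonical parses, and so turns the general form lexicon into $I$. Finally, rename each primitive of $I$ other than $s$ as one of the variables sent to it. The substitution is then among those of step 2, and its result passes step 3. □

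**8 COROLLARY** *For a nonempty applicative language $L$, the following are equivalent.*

(a) *Some output of the procedure generates $L$.*

(b) *$L$ is homogeneous and is generated in NL.*

(c) *$L$ is homogeneous, has finitely many parts of speech, and is generated in some permitted logic.*

*Proof.* Lemma 1 and Proposition 6 give (a) ⇒ (b). Lemma 2 gives (b) ⇒ (c), and Proposition 7 gives (c) ⇒ (a). □

In particular, the procedure discovers every nonempty homogeneous applicative NL language, whether or not it is finitely illustratable. We do not claim that finite illustratability coincides with having finitely many parts of speech. Proposition 4 shows that unification by position cannot reach all the languages on the left of (1.1). How far beyond the applicative languages it can reach is not settled here.
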